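\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\Err}{\operatorname{Err}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of approximate Backward em-algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toyota's Backward em-algorithm computes the channel capacity by reversing the em-algorithm. Its Backward e-step has many solutions, one of which leads to the Arimoto algorithm, and Toyota suggested that other approximations might be faster. We determine how much can be gained in the worst case. Start from the uniform distribution on $n$ inputs, keep Toyota's approximate Backward m-step, and choose every Backward e-step optimally, with full knowledge of the channel. We prove that the worst-case error after $t$ steps, over channels with at most $m$ outputs, is
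\[
(1+o(1))\min\{\log m,\ \log\log n,\ (\log n)/t\}\qquad(n\to\infty),
\]
uniformly in $m$ and $t$. For the Arimoto algorithm and the exact Backward em-algorithm it is $(1+o(1))\min\{\log m,(\log n)/(t+1)\}$. Thus, for large output alphabets, there exists a first step that lowers the worst-case error from about $\frac12\log n$ to about $\log\log n$. For a fixed small error, however, no choice of steps improves even the leading constant of the worst-case number of iterations.
\end{abstract}

\tableofcontents

\section{Introduction}

The capacity of a channel with finite input and output alphabets is
\[
C:=\sup_{q}I(q),
\]
where $I(q)$ is the mutual information between input and output when the input has distribution $q$. The standard method for computing it is the Arimoto algorithm \cite{Arimoto,Blahut}. Started from the uniform distribution on $n$ inputs, it has error $C-I(q^{(t)})\le(\log n)/t$ after $t$ steps.

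Toyota \cite{Toyota} explained this algorithm as an approximation of a reversed em-algorithm, which he called the Backward em-algorithm. He showed that the solutions of the Backward e-step form an exponential family, with one solution for each output distribution. The exact Backward em-algorithm selects a solution through a nonlinear equation, and the Arimoto algorithm selects one that is easy to compute. In his concluding remarks he suggested that other approximations of the two backward steps might accelerate the Arimoto algorithm.

The aim of the present paper is to find the limit of this approach. We start from the uniform distribution, keep Toyota's approximate Backward m-step, and allow \emph{any} solution of each Backward e-step, however expensive it is to find. Over channels with $n$ inputs, the worst-case error of the best choice turns out to be governed by the root $g$ of
\begin{equation}\label{eq:g}
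e^{g}+tg=1+\log n .
\end{equation}
If the number of outputs is unrestricted, this error is at most $g$, at least $g-12$, and asymptotic to $g$ as $n\to\infty$, uniformly in $t$ (Theorem \ref{th:main}). There are two regimes. One well-chosen step gives error about $\log\log n$, for which the Arimoto algorithm needs about $\log n/\log\log n$ steps in the worst case. From that time on, no choice improves the leading term $(\log n)/t$. For $t\ge10\log n$ we also find the second-order term, and prove a lower bound that tolerates inexact steps (Theorem \ref{th:binary}). The well-chosen step is obtained by an existence proof, and we do not offer it as a practical algorithm.

The closest earlier work is by Hayashi \cite{Hayashi}, who proved that the exact backward step exists and is unique, and bounded the error of the exact iteration from above. Nakagawa, Takei, Hara and Watabe \cite{Nakagawa} analyze the Arimoto algorithm on a fixed channel as $t\to\infty$. Fasoulakis, Varsos and Traganitis \cite{FVT} give a geometric rate down to a prescribed error $\varepsilon$, with a ratio that depends on $\varepsilon$ and $n$. These analyses concern particular selection rules, and do not say what the best rule can achieve. The accelerations in \cite{Matz,Yu} change the step size or transform the channel. Aguirre and Ostrovskii \cite{AO} prove an $\Omega(1/t)$ lower bound for deterministic first-order methods on convex functions that are smooth relative to the entropy. Their bound concerns that whole class of functions and comes from hiding information from the method. Our lower bounds concern the mutual information of a completely known channel, and they contain the factor $\log n$ with its sharp constant. They apply only to methods built from backward steps.

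Section \ref{sec:IG} recalls the facts from Information Geometry that we need, and Section \ref{sec:schemes} defines the class of algorithms. In Section \ref{sec:view} we identify the distributions that can be reached in $t$ steps and state the main theorem. Its upper bound is proved in Section \ref{sec:upper} and its lower bound in Section \ref{sec:lower}. Section \ref{sec:remarks} lists what remains open. Three of the proofs are placed in the Appendices.

\section{Information Geometry}\label{sec:IG}

Logarithms are natural, $H$ is the Shannon entropy, $D$ is the Kullback-Leibler divergence, and $\ip{a}{b}:=\sum_\omega a(\omega)b(\omega)$. For finite sets $\Omega_1$ and $\Omega_2$, let $\cS_i$ be the set of strictly positive probability distributions on $\Omega_i$. We put $n:=|\Omega_1|$.

A channel $W$ assigns a distribution $W_x$ on $\Omega_2$, called a row, to each $x\in\Omega_1$. Rows may have zero entries, but outputs that never occur are deleted. The output distribution of an input distribution $q$ is $qW:=\sum_xq(x)W_x$.

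\begin{defi}
For a positive function $\pi$ on $\Omega_1$, we define the exponential family
\[
\cF(\pi):=\{q\in\cS_1\mid q(x)\propto\pi(x)\exp\ip{W_x}{\theta}\text{ for some }\theta\in\mathbb{R}^{\Omega_2}\}.
\]
\end{defi}

Since every row sums to $1$, the normalizing constant can be absorbed into $\theta$. We use the generalized Pythagorean theorem in the following form.

\begin{theo}[{\cite[Chapter 3]{AN}, \cite[Section 3]{CS}}]\label{th:pyth}
For each $p\in\cS_1$ there is exactly one $\hat p\in\cF(\pi)$ with $\hat pW=pW$. It depends continuously on $p$, and
\[
D(p\|q)=D(p\|\hat p)+D(\hat p\|q)\qquad(q\in\cF(\pi)).
\]
\end{theo}

The point $\hat p$ is the $\nabla^{(m)}$-projection of $p$ onto $\cF(\pi)$.

\section{Channel capacity and backward schemes}\label{sec:schemes}

Put $h(x):=H(W_x)$. The mutual information is
\[
I(q)=H(qW)-\ip{q}{h}=\min_r\sum_xq(x)D(W_x\|r),
\]
where the minimum is attained at $r=qW$. We write $I_W$ when the channel needs to be named. We use the following standard facts \cite{CT}: $0\le I(q)\le\min\{H(q),\log|\Omega_2|\}$; $I_W(q)$ is convex in $W$; the capacity is continuous in $W$; and there is $r^*\in\cS_2$ with
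\begin{equation}\label{eq:center}
D(W_x\|r^*)\le C\qquad(x\in\Omega_1).
\end{equation}

We now recall the construction of \cite[Section 5]{Toyota}. Consider the two families of joint distributions
\[
M:=\{q(x)W_x(y)\mid q\in\cS_1\},\qquad E:=\{q(x)r(y)\mid q\in\cS_1,\ r\in\cS_2\}.
\]
Given the point of $M$ with input distribution $q^{(k-1)}$, the Backward e-step asks for a point of $E$ whose $\nabla^{(e)}$-projection onto $M$ is the given point. By \cite[Theorem 5.3]{Toyota}, its solutions are the products $q(x)r(y)$ with $r\in\cS_2$ arbitrary and
\[
q(x)\propto q^{(k-1)}(x)\exp D(W_x\|r).
\]
The approximate Backward m-step sends $q(x)r(y)$ to $q(x)W_x(y)$. The exact Backward m-step is possible precisely when $r=qW$, and then it gives the same point. This leads to the following class of algorithms.

\begin{defi}
A backward scheme for $W$ is a sequence $q^{(0)},q^{(1)},\dots$ in $\cS_1$ such that $q^{(0)}$ is uniform and
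\begin{equation}\label{eq:scheme}
q^{(k)}(x)\propto q^{(k-1)}(x)\exp D(W_x\|r_{(k)})\qquad(k\ge1)
\end{equation}
for some $r_{(1)},r_{(2)},\ldots\in\cS_2$. The $r_{(k)}$ may depend on $W$ in any way.
\end{defi}

The Arimoto algorithm is the choice $r_{(k)}=q^{(k-1)}W$. The exact Backward em-algorithm is the implicit choice $r_{(k)}=q^{(k)}W$. This equation says that $q^{(k)}$ is a critical point of the strictly concave function $I(q)-D(q\|q^{(k-1)})$ on $\cS_1$, and it has exactly one solution \cite{Hayashi}. Both algorithms satisfy
\begin{equation}\label{eq:known}
C-I(q^{(t)})\le\frac{\log n-H(q^*)}{t},
\end{equation}
where $q^*$ achieves the capacity. For the first algorithm this is due to Arimoto \cite{Arimoto}. For the second it follows from the summed inequality in \cite[Section 7.4]{Toyota} and the inequalities in the proof of \cite[Theorem 5.2]{Toyota}.

As a point of comparison, we record the worst-case error of these two algorithms.

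\begin{theo}\label{th:two}
Let $n\ge3$, $m\ge2$ and $t\ge1$ be integers. For the Arimoto algorithm, and also for the exact Backward em-algorithm, the supremum of $C-I(q^{(t)})$ over channels with $n$ inputs and at most $m$ outputs lies between
\[
\Bigl(1-\frac2{\log n}\Bigr)\min\Bigl\{\log m,\frac{\log n-\log\log n}{t+1}\Bigr\}
\quad\text{and}\quad
\min\Bigl\{\log m,\frac{\log n}{t+1}\Bigr\}.
\]
\end{theo}

Section \ref{app:two} contains the proof, which only needs a symmetric example.

\section{Information geometric view of backward schemes in $\cS_1$}\label{sec:view}

Which distributions can a backward scheme reach in $t$ steps? They form a single exponential family. For real $t\ge0$, put
\[
\cF_t=\cF_t(W):=\cF(e^{-th}),\qquad \Err_W(t):=C-\sup_{q\in\cF_t}I(q).
\]

\begin{lemm}\label{le:reach}
For every integer $t\ge1$, the set of all possible values of $q^{(t)}$ in a backward scheme is $\cF_t$. The function $\Err_W$ is nonincreasing on $[0,\infty)$.
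\end{lemm}

\begin{proof}
Since $D(W_x\|r)=-h(x)-\ip{W_x}{\log r}$, the recursion (\ref{eq:scheme}) gives
\[
q^{(t)}(x)\propto\exp\{-th(x)+\ip{W_x}{\theta}\},\qquad\theta=-\sum_{k=1}^t\log r_{(k)}.
\]
Conversely, the point of $\cF_t$ with parameter $\theta$ is reached by taking every $r_{(k)}$ proportional to $e^{-\theta/t}$.

Let $s<t$ and $q\in\cF_s$, and let $\hat q$ be the projection of $q$ onto $\cF_t$. Since $\hat qW=qW$,
\[
0\le\ip{\hat q-q}{\log\hat q-\log q}=(t-s)\ip{q-\hat q}{h}=(t-s)\bigl(I(\hat q)-I(q)\bigr).
\]
Hence $I(\hat q)\ge I(q)$, which proves the second assertion.
\end{proof}

So $\Err_W(t)$ is the infimum of the errors that backward schemes attain within $t$ steps. Real values of $t$ also have a meaning. If the exponent in the $k$-th step of (\ref{eq:scheme}) is multiplied by a step size $\lambda_k\ge0$, as in \cite{Matz}, the iterate lies in $\cF_t$ with $t=\sum_k\lambda_k$.

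When the rows of $W$ are linearly independent, $\cF_t=\cS_1$ and $\Err_W(1)=0$. The freedom in the Backward e-step can therefore be very powerful. We measure it in the worst case.

\begin{defi}
$\Err(n,m,t)$ is the supremum of $\Err_W(t)$ over all channels $W$ with $n$ inputs and at most $m$ outputs.
\end{defi}

\begin{theo}\label{th:main}
Let $n,m\ge2$ and $t\ge0$. Let $g$ be the positive root of $(\ref{eq:g})$, and put
\[
\gamma:=\min\{\log m,\ g\},\qquad\Lambda:=\log(1+\log n).
\]
Then
\[
\Bigl(1-\frac{12}{\Lambda}\Bigr)\gamma\le\Err(n,m,t)\le\gamma .
\]
\end{theo}

Since $\gamma\le\Lambda$, the two bounds differ by at most $12$. To get the formula in the abstract, put $g_0:=\min\{\Lambda,(\log n)/t\}$. Clearly $g\le g_0$. For fixed $0<\beta<1$, the left side of (\ref{eq:g}) evaluated at $\beta g_0$ is at most $(1+\log n)^\beta+\beta\log n$, which is less than $1+\log n$ for large $n$. So $g\ge\beta g_0$ for large $n$ and all $t$, and therefore
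\begin{equation}\label{eq:asym}
\Err(n,m,t)=(1+o(1))\min\Bigl\{\log m,\ \log\log n,\ \frac{\log n}t\Bigr\}
\end{equation}
as $n\to\infty$, uniformly in $m$ and $t$.

Let us compare (\ref{eq:asym}) with Theorem \ref{th:two} when $m\ge n$. The ratio of the best possible worst-case error to that of the Arimoto algorithm is
\[
(1+o(1))\min\Bigl\{1,\ \frac{(t+1)\log\log n}{\log n}\Bigr\}.
\]
To leading order, other Backward e-steps help exactly during the first $\log n/\log\log n$ steps.

\section{Best choice of the Backward e-step}\label{sec:upper}

Fix a channel and a family $\cF=\cF(\pi)$. For $p\in\cS_1$ with projection $\hat p\in\cF$, put
\[
\Delta(p):=D(p\|\hat p),\qquad\delta(p):=I(p)-I(\hat p)=\ip{\hat p-p}{h}.
\]
Both functions are continuous and bounded on $\cS_1$; indeed $\Delta(p)\le D(p\|q)$ for any fixed $q\in\cF$.

It is natural to take $p$ nearly optimal and to use $\hat p$, but the loss $\delta(p)$ can be large. We show that in this case a small random change of $p$ brings it closer to $\cF$, at a rate that is exponential in the loss. The randomness comes from a maximally skewed $1$-stable law, which Clifford and Cosma used to estimate the entropy of a data stream from linear measurements.

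\begin{lemm}[{\cite[Lemma 2.1]{CC}}]\label{le:stable}
There is a real random variable $Z$ such that $\EE e^{\lambda Z}=\lambda^\lambda$ for all $\lambda>0$.
\end{lemm}

The next lemma is the main step. Its use of random exponential tilts that preserve the mean is in the spirit of stochastic localization \cite{Eldan}.

\begin{lemm}\label{le:step}
For every $p\in\cS_1$ and $\mu>0$ there is a random element $P$ of $\cS_1$ such that
\begin{align}
\EE I(P)&\ge I(p)-\mu,\label{eq:step1}\\
\EE\Delta(P)&\le\Delta(p)-\mu\bigl(e^{\EE\delta(P)}-1\bigr).\label{eq:step2}
\end{align}
\end{lemm}

\begin{proof}
Let $\nu$ be the law on $\mathbb{R}^{\Omega_2}$ of a vector of independent copies of $Z$. For $z\in\mathbb{R}^{\Omega_2}$, put $\xi(x)=\xi_z(x):=\ip{W_x}{z}+h(x)$. As in \cite[Lemma 2.2]{CC}, the entropy cancels: for all $x$ and all $\lambda>0$,
\begin{equation}\label{eq:mgf}
\int e^{\lambda\xi(x)}\,d\nu=e^{\lambda h(x)}\prod_{y:\,W_x(y)>0}\bigl(\lambda W_x(y)\bigr)^{\lambda W_x(y)}=\lambda^\lambda .
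\end{equation}
Define
\[
f(z):=\mu^{-\mu}\sum_xp(x)e^{\mu\xi(x)},\qquad P(x):=\frac{p(x)e^{\mu\xi(x)}}{\mu^\mu f(z)} .
\]
By (\ref{eq:mgf}), $f\,d\nu$ is a probability measure. We draw $z$ from it, and $\EE$ refers to this measure. From (\ref{eq:mgf}) and its derivative at $\lambda=\mu$,
\begin{equation}\label{eq:means}
\EE P=p,\qquad\EE\ip{P}{\xi}=1+\log\mu .
\end{equation}
The second expectation converges absolutely, because (\ref{eq:mgf}) is finite for $\lambda$ in a neighborhood of $\mu$. The definition of $P$ also gives
\begin{equation}\label{eq:DPp}
D(P\|p)=\mu\ip{P}{\xi}-\mu\log\mu-\log f .
\end{equation}
Since $\EE\log f=\int f\log f\,d\nu\ge0$, we get $\EE D(P\|p)\le\mu$. Using $\EE P=p$ and the data processing inequality,
\[
I(p)-\EE I(P)=H(pW)-\EE H(PW)=\EE D(PW\|pW)\le\mu .
\]
This is (\ref{eq:step1}).

To prove (\ref{eq:step2}), we compute $\EE D(P\|\hat p)$ in two ways. Since $\EE P=p$, it equals $\EE D(P\|p)+\Delta(p)$. By Theorem \ref{th:pyth}, it equals $\EE\Delta(P)+\EE D(\hat P\|\hat p)$. Hence
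\begin{equation}\label{eq:twoways}
\Delta(p)-\EE\Delta(P)=\EE\bigl[D(\hat P\|\hat p)-D(P\|p)\bigr].
\end{equation}
Since $\hat PW=PW$, we have $\ip{\hat P}{\xi}=\ip{P}{\xi}+\delta(P)$. For a constant $\lambda>0$, put $G(z):=\sum_x\hat p(x)e^{\lambda\xi(x)}$. The divergence from $\hat P$ to the distribution $\hat pe^{\lambda\xi}/G$ is nonnegative, so
\[
D(\hat P\|\hat p)\ge\lambda\ip{P}{\xi}+\lambda\delta(P)-\log G .
\]
Subtracting (\ref{eq:DPp}),
\[
D(\hat P\|\hat p)-D(P\|p)\ge(\lambda-\mu)\ip{P}{\xi}+\lambda\delta(P)+\mu\log\mu-\log(G/f).
\]
By Jensen's inequality and (\ref{eq:mgf}), $\EE\log(G/f)\le\log\int G\,d\nu=\lambda\log\lambda$. Together with (\ref{eq:means}) and (\ref{eq:twoways}), this yields
\[
\Delta(p)-\EE\Delta(P)\ge\lambda\Bigl(1+\EE\delta(P)+\log\frac\mu\lambda\Bigr)-\mu .
\]
The choice $\lambda=\mu e^{\EE\delta(P)}$ gives (\ref{eq:step2}).
\end{proof}

The divergence $\Delta$ cannot become negative. Repeating the random change therefore gives the following inequality, which does not involve the sizes of the alphabets.

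\begin{theo}\label{th:exp}
Put $v(p):=I(p)-\sup_{q\in\cF}I(q)$. For every $p\in\cS_1$ with $v(p)>0$,
\[
\Delta(p)\ge e^{v(p)}-1-v(p).
\]
\end{theo}

\begin{proof}
Fix $\mu>0$ and define
\[
\varphi_k(s):=\mu\sum_{i=1}^k\bigl(e^{s-i\mu}-1\bigr)\qquad(s\in\mathbb{R},\ k\ge0).
\]
Each $\varphi_k$ is convex and nondecreasing. We claim that $\Delta(p)\ge\varphi_k(v(p))$ for all $p\in\cS_1$, whatever the sign of $v(p)$. This is clear for $k=0$.

Suppose that the claim holds for $k$, and take $P$ from Lemma \ref{le:step}. Since $\hat P\in\cF$, we have $\delta(P)\ge v(P)$. By (\ref{eq:step1}), $\EE v(P)\ge v(p)-\mu$. Hence (\ref{eq:step2}) and Jensen's inequality give
\begin{align*}
\Delta(p)&\ge\mu\bigl(e^{v(p)-\mu}-1\bigr)+\EE\varphi_k(v(P))\\
&\ge\mu\bigl(e^{v(p)-\mu}-1\bigr)+\varphi_k(v(p)-\mu)=\varphi_{k+1}(v(p)).
\end{align*}
So the claim holds for all $k$ and $\mu$. For $v=v(p)>0$, take $\mu=v/k$ and let $k\to\infty$. Then $\varphi_k(v)$ tends to $\int_0^v(e^s-1)\,ds=e^v-1-v$.
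\end{proof}

We now apply this to $\cF_t$. Since $\Err_W(t)\le C\le\log m$, the first assertion below proves the upper bound in Theorem \ref{th:main}.

\begin{theo}\label{th:upper}
For every channel with $n\ge2$ inputs and every $t\ge0$,
\[
e^{\Err_W(t)}+t\Err_W(t)\le1+\log n
\qquad\text{and}\qquad
t\Err_W(t)\le\log n-\log\log n .
\]
\end{theo}

\begin{proof}
Let $\cF=\cF_t$. Then $\sup_{p\in\cS_1}v(p)=\Err_W(t)$, and we may assume that this is positive. Take $p$ with $v=v(p)>0$. Since $\log\hat p(x)=-th(x)+\ip{W_x}{\theta}$ for some $\theta$, and $\hat pW=pW$,
\begin{equation}\label{eq:identity}
t\delta(p)=\ip{p-\hat p}{\log\hat p}=H(\hat p)-H(p)-\Delta(p).
\end{equation}
We have $\delta(p)\ge v$ and $H(p)\ge I(p)\ge v$. By Theorem \ref{th:exp},
\[
\log n\ge H(\hat p)=t\delta(p)+H(p)+\Delta(p)\ge tv+e^v-1 .
\]

For the second assertion, let $\alpha:=\max_x\hat p(x)$. Then $H(\hat p)\le\log2+(1-\alpha)\log n$, and (\ref{eq:identity}) gives
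\[
tv\le\log\alpha+H(\hat p)\le\log n+\log2+\log\alpha-\alpha\log n\le\log n-\log\log n .
\]
The last step uses $\log(\alpha\log n)\le\alpha\log n-1$. Taking the supremum over $p$ proves both assertions.
\end{proof}

\section{Channels on which every backward scheme is slow}\label{sec:lower}

A lower bound must hold for every point of $\cF_t$, including points with very large parameters $\theta$. We first reduce the problem to $t=0$. Repeating the noisy inputs cancels the preference of $\cF_t$ for rows of low entropy.

\begin{lemm}\label{le:copies}
Let $V$ be a channel with $N$ inputs and capacity $c$. Let $t\ge0$, and let $n\ge Ne^{tc}$ be an integer. There is a channel $W$ with $n$ inputs and the same set of rows as $V$, hence with capacity $c$, such that
\[
\sup_{q\in\cF_t(W)}I_W(q)\le4\sup_{q\in\cF_0(V)}I_V(q).
\]
\end{lemm}

\begin{proof}
Take $r^*$ as in (\ref{eq:center}) for $V$, and put
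\[
w_x:=\frac{n\exp\{-tD(V_x\|r^*)\}}{\sum_{x'}\exp\{-tD(V_{x'}\|r^*)\}}\ge\frac{ne^{-tc}}N\ge1 .
\]
The $w_x$ sum to $n$, so we can round each of them up or down to an integer $n_x$ with $\sum_xn_x=n$. Then $1/2\le n_x/w_x\le2$. Let $W$ contain the row $V_x$ exactly $n_x$ times.

Let $q\in\cF_t(W)$ have parameter $\theta$, and let $\bar q(x)$ be the total mass of the copies of $x$. Then $I_W(q)=I_V(\bar q)$, and
\[
\bar q(x)\propto n_x\exp\{-tH(V_x)+\ip{V_x}{\theta}\}\propto\frac{n_x}{w_x}\exp\ip{V_x}{\theta+t\log r^*}.
\]
So $\bar q\le4q'$, where $q'\in\cF_0(V)$ has parameter $\theta+t\log r^*$. As in the perturbation argument of \cite{HS}, we conclude that
\[
I_V(\bar q)\le\sum_x\bar q(x)D(V_x\|q'V)\le4I_V(q').\qedhere
\]
\end{proof}

Next we need a channel with large capacity on which all of $\cF_0$ is nearly useless. By Theorem \ref{th:upper}, its number of inputs must be doubly exponential in its capacity. The following lemma shows that this many inputs suffice.

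\begin{lemm}\label{le:urn}
Let $K\ge2$ and $a\ge1$ be integers, and let $0<c\le\log K$. There is a channel $V$ with at most $4^{aK}$ inputs, $K$ outputs and capacity $c$ such that
\[
I_V(q)\le\frac{2\min\{1,ec\}}a\qquad(q\in\cF_0(V)).
\]
\end{lemm}

For $c=\log K$, an input of $V$ is a placement of $aK$ indistinguishable balls in $aK$ boxes, with $a$ boxes of each of $K$ colors. The output is the color of the box containing a randomly chosen ball. Section \ref{app:urn} contains the proof.

\begin{proof}[\bf Proof of the lower bound in Theorem \ref{th:main}]
We may assume $\Lambda>12$. Put
\[
\beta:=\frac4\Lambda,\quad c:=(1-\beta)\gamma,\quad K:=\lceil e^c\rceil,\quad\rho:=(1+\log n-tc)e^{-c},\quad a:=\lceil\rho/3\rceil .
\]
Then $2\le K\le\min\{m,2e^c\}$ and $c\le\log K$. Since $\gamma\le g$, we have $t\gamma\le e^\Lambda-e^\gamma$. By the convexity of the exponential function,
\[
\rho e^c=e^\Lambda-(1-\beta)t\gamma\ge\beta e^\Lambda+(1-\beta)e^\gamma\ge e^{4+c}.
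\]
Therefore
\begin{equation}\label{eq:rho}
\rho\ge e^4>54\qquad\text{and}\qquad\rho\ge\beta e^{\Lambda-\gamma}.
\end{equation}
Using $2\log4<2.78$ and $\rho>54$, we obtain
\[
aK\log4\le2.78\,(\rho/3+1)e^c\le(\rho-1)e^c\le\log n-tc .
\]
So $n\ge4^{aK}e^{tc}$, and Lemmas \ref{le:copies} and \ref{le:urn} give
\[
\Err(n,m,t)\ge c-R,\qquad R:=\frac{24\min\{1,e\gamma\}}\rho .
\]

If $\gamma\ge\Lambda/2$, the first inequality in (\ref{eq:rho}) gives $R<1/2\le\gamma/\Lambda$. If $\gamma<\Lambda/2$, the second gives $R\le6\Lambda e^{1-\Lambda/2}\gamma\le6\gamma/\Lambda$, because $\Lambda^2e^{1-\Lambda/2}\le1$ for $\Lambda\ge12$. In both cases $c-R\ge(1-10/\Lambda)\gamma$.
\end{proof}

The paper \cite{Toyota} assumes that all entries of the channel are positive. Theorem \ref{th:main} remains true under this restriction. Indeed, mix each row of $V$ with the uniform distribution, with a common small weight. This leaves $\cF_0(V)$ unchanged, increases no value of $I_V$, and lowers the capacity by an arbitrarily small amount.

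One may still ask whether the slowness depends on repeated rows, or on the precise form of the approximate Backward m-step. For large $t$ it depends on neither, in the following sense.

\begin{defi}
A backward scheme with defect at most $B$ is a sequence with $q^{(0)}$ uniform and
\[
q^{(k)}(x)\propto q^{(k-1)}(x)\exp\{D(W_x\|r_{(k)})+\phi_k(x)\},
\]
where $r_{(k)}\in\cS_2$ and the functions $\phi_k$ satisfy $\sum_k(\max\phi_k-\min\phi_k)\le B$.
\end{defi}

\begin{theo}\label{th:binary}
Let $n\ge2$, $B\ge0$ and $t\ge10\log n$. There is a nonempty open set of channels with $n$ inputs and two outputs on which every backward scheme with defect at most $B$ satisfies
\[
C-I(q^{(k)})\ge\frac{\log n-\log\log n-2B-6}t\qquad(0\le k\le t).
\]
Moreover, for every $m\ge2$,
\[
\log n-\log\log n-6\le t\Err(n,m,t)\le\log n-\log\log n .
\]
\end{theo}

Section \ref{app:binary} contains the proof. To read the theorem as a count of iterations, let $\log n\ge18$ and $0<\varepsilon\le1/20$, and put $t:=(\log n-\log\log n-6)/\varepsilon$. Then $t\ge10\log n$. Hence there is a channel on which every backward scheme needs more than
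\[
\frac{\log n-\log\log n-6}{\varepsilon}
\]
steps to bring the error below $\varepsilon$. By Theorem \ref{th:two}, the Arimoto algorithm never needs more than $(\log n)/\varepsilon$ steps.

\section{Concluding Remarks}\label{sec:remarks}

We determined, asymptotically and up to an additive constant, the worst-case error of the best choice of Backward e-steps from the uniform distribution. For small errors, the simple choice made by the Arimoto algorithm is already optimal to leading order. The hard channels depend on the number of steps, so this does not exclude an acceleration on a particular channel. It also does not exclude one by longer steps or by methods of another form.

The case $t=0$ has a meaning that does not refer to any algorithm. By (\ref{eq:identity}), the elements of $\cF_0$ have the largest entropy among all inputs with the same output distribution. Theorem \ref{th:main} says that restricting the sender to such inputs costs at most $\log(1+\log n)$, and that this is sharp up to an additive constant. The double logarithm is suggested by the counting arguments for identification codes and channel resolvability \cite{AD,HV}, although our proofs do not use them.

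Several questions remain. We have not found the optimal additive constant in Theorem \ref{th:main}, nor the second-order term for the two algorithms of Theorem \ref{th:two}. We do not know a simple rule that selects a first step with error $O(\log\log n)$. Finally, the backward iteration extends to classical-quantum channels \cite{Hayashi}. The identity (\ref{eq:mgf}) is classical, and we do not know whether the bound $\log\log n$ survives there.

\section{Appendices}

\subsection{Proof of Theorem \ref{th:two}}\label{app:two}

The error is at most $C\le\log m$. Since $H(q^*)\ge C\ge C-I(q^{(t)})$, the inequality (\ref{eq:known}) gives $(t+1)(C-I(q^{(t)}))\le\log n$.

For the lower bound, put
\[
c:=\min\Bigl\{\log m,\frac{\log n-\log\log n}{t+1}\Bigr\},\qquad K:=\lceil e^c\rceil .
\]
Then $2\le K\le\min\{m,n,2e^c\}$. Let $u$ be the uniform distribution on $K$ outputs, and let $\mathbf 1_y$ be the point mass at $y$. The first $K$ rows of the channel are $\eta\mathbf 1_y+(1-\eta)u$ for $y=1,\dots,K$, where $\eta\in(0,1]$ is chosen so that their divergence to $u$ is $c$. The other $n-K$ rows equal $u$. The capacity is $c$.

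Every input distribution that is constant on the first $K$ inputs has output distribution $u$, and a step with $r_{(k)}=u$ preserves this property. Hence both algorithms take $r_{(k)}=u$ for all $k$. After $t$ steps, the first $K$ inputs have total mass
\[
\frac{Ke^{tc}}{Ke^{tc}+n-K}\le\frac{2e^{(t+1)c}}n\le\frac2{\log n}.
\]
The mutual information is $c$ times this mass, which gives the lower bound.\qed

\subsection{Proof of Lemma \ref{le:urn}}\label{app:urn}

Put $\ell:=aK$ and divide $\{1,\dots,\ell\}$ into sets $A_1,\dots,A_K$ of size $a$. The inputs are the vectors $x=(x_1,\dots,x_\ell)$ of nonnegative integers with sum $\ell$. There are $\binom{2\ell-1}{\ell}\le4^\ell$ of them. Define a channel $U$ by
\[
U_x(y):=\frac{S_y}{\ell},\qquad S_y:=\sum_{i\in A_y}x_i\qquad(y=1,\dots,K).
\]
Every point mass is a row of $U$, so its capacity is $\log K$.

Let $q\in\cF_0(U)$ have parameter $\theta$. Then $q(x)\propto\prod_iz_i^{x_i}$, where $z_i:=e^{\theta(y)/\ell}$ for $i\in A_y$. We bound the second moment of $S_y$ under $q$ by a negative dependence argument of a standard kind (compare \cite{JP}). Define $b_j$ by
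\[
\sum_{j\ge0}b_js^j=\prod_{i=1}^\ell\frac1{1-z_is},
\]
and put $b_j:=0$ for $j<0$. Geometric sequences are log-concave, and convolution preserves the log-concavity of positive sequences \cite{Hoggar}. Therefore $b_{\ell-j-k}\,b_\ell\le b_{\ell-j}\,b_{\ell-k}$ for $j,k\ge1$. For $i\ne i'$ we have
\[
q(x_i\ge j)=z_i^j\,\frac{b_{\ell-j}}{b_\ell},\qquad
q(x_i\ge j,\ x_{i'}\ge k)=z_i^jz_{i'}^k\,\frac{b_{\ell-j-k}}{b_\ell}.
\]
It follows that
\begin{align*}
q(x_i\ge j,\ x_{i'}\ge k)&\le q(x_i\ge j)\,q(x_{i'}\ge k),\\
q(x_i\ge j+k)&\le q(x_i\ge j)\,q(x_i\ge k).
\end{align*}
Summing over $j,k\ge1$ gives $\EE[x_ix_{i'}]\le\EE x_i\,\EE x_{i'}$ and $\EE[x_i(x_i-1)]\le2(\EE x_i)^2$. By symmetry, $\EE x_i=\EE S_y/a$ for $i\in A_y$. Hence
\[
\EE[S_y(S_y-1)]\le\bigl(a(a-1)+2a\bigr)\frac{(\EE S_y)^2}{a^2}=\Bigl(1+\frac1a\Bigr)(\EE S_y)^2 .
\]
Since $(qU)(y)=\EE S_y/\ell$, Jensen's inequality now yields
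\begin{align*}
I_U(q)&\le\log\sum_{x,y}\frac{q(x)U_x(y)^2}{(qU)(y)}=\log\sum_y\frac{\EE[S_y^2]}{\ell\,\EE S_y}\\
&\le\log\Bigl(1+\frac1a+\frac K\ell\Bigr)\le\frac2a .
\end{align*}

It remains to adjust the capacity. Put $V_x:=\eta U_x+(1-\eta)\mathbf 1_1$. The capacity of $V$ is $0$ for $\eta=0$ and $\log K$ for $\eta=1$, so it equals $c$ for some $\eta\in(0,1]$. For this $\eta$ we have $\cF_0(V)=\cF_0(U)$, and convexity in the channel gives $I_V(q)\le\eta I_U(q)\le2\eta/a$ on this family.

Finally we show $\eta\le ec$. The channel $V$ has the rows $\eta\mathbf 1_2+(1-\eta)\mathbf 1_1$ and $\mathbf 1_1$. Let $q$ give them the probabilities $1/e$ and $1-1/e$. In the sum
\[
I_V(q)=\sum_y\sum_xq(x)V_x(y)\log\frac{V_x(y)}{(qV)(y)},
\]
the term $y=2$ equals $\eta/e$, and the term $y=1$ is nonnegative by the convexity of $s\log s$. Thus $c\ge\eta/e$.\qed

\subsection{Proof of Theorem \ref{th:binary}}\label{app:binary}

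Put $L:=\log n$ and $A:=L-\log L-2B-6$. The first assertion is trivial unless $A>0$, which we assume. Then $L>6$. Put $s:=(A+3)/t$, so that
\[
3/t<s\le L/t\le1/10 .
\]
Let $\sigma\in(0,1/2)$ satisfy $H(\sigma,1-\sigma)=s$. Since $H(1/40,39/40)>1/10$, we have $\sigma<1/40$.

Divide the inputs into sets $X_1$ and $X_2$ whose sizes differ by at most $1$. In each set call one input good and the others bad. Each set then has between $n/3$ and $n/2$ bad inputs. Consider the channels with outputs $\{1,2\}$ such that $W_x(i)>1/2$ for $x\in X_i$, and
\[
h(x)<1/t\quad\text{for good }x,\qquad s-1/t<h(x)<s\quad\text{for bad }x .
\]
They form a nonempty open set, and they satisfy $W_x(i)\ge1-\sigma$ for $x\in X_i$. Some mixture of the two good inputs has the uniform output distribution $u$, so $C\ge\log2-1/t$. Hence, for every $q$,
\begin{equation}\label{eq:gap}
C-I(q)\ge\ip{q}{h}+D(qW\|u)-1/t .
\end{equation}

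As in Lemma \ref{le:reach}, the $k$-th iterate of a scheme with defect at most $B$ has the form
\begin{equation}\label{eq:form}
q(x)=\exp\{-kh(x)+\ip{W_x}{\theta}+\phi(x)\},\qquad0\le\phi\le B .
\end{equation}
We treat every distribution $q$ of this form with real $k\in[0,t]$. By symmetry, assume $\omega:=\theta(1)-\theta(2)\ge0$. Put
\[
\Gamma:=\frac n3e^{-ks}\ge\frac n3e^{-ts}=\frac L3e^{2B+3}>6 .
\]
The bad inputs in $X_1$ have total mass at least $\Gamma e^{\theta(1)-\sigma\omega}$. This mass is at most $1$, so
\begin{equation}\label{eq:theta}
e^{\theta(1)}\le e^{\sigma\omega}/\Gamma .
\end{equation}
For $x\in X_2$ we have $\ip{W_x}{\theta}\le\theta(1)-(1-\sigma)\omega$. Since $1+\frac n2e^{1-ks}=1+\frac{3e}2\Gamma\le5\Gamma$, it follows from (\ref{eq:theta}) that
\begin{equation}\label{eq:side}
q(X_2)\le\Bigl(1+\frac n2e^{1-ks}\Bigr)e^{B+\theta(1)-(1-\sigma)\omega}\le5e^{B-(1-2\sigma)\omega}.
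\end{equation}

Suppose first that $q(X_2)\le1/4$. Then $(qW)(2)\le1/4+\sigma<11/40$, and Pinsker's inequality gives
\[
D(qW\|u)\ge2(9/40)^2>1/10\ge s .
\]

Suppose next that $q(X_2)>1/4$. By (\ref{eq:side}), $(1-2\sigma)\omega\le B+\log20$, and so
\[
\sigma\omega\le\frac{B+\log20}{38}\le B+\log\frac43 .
\]
By (\ref{eq:theta}), the two good inputs have total mass at most
\[
2e^{B+\theta(1)}\le\frac{8e^{2B}}{3\Gamma}\le\frac8{e^3L}<\frac1L .
\]
Therefore $\ip{q}{h}\ge(1-1/L)(s-1/t)\ge s-2/t$.

In both cases (\ref{eq:gap}) gives $C-I(q)\ge s-3/t=A/t$, which is the first assertion. With $B=0$ and $k=t$, the distributions (\ref{eq:form}) are exactly the points of $\cF_t$. This gives the lower bound on $\Err(n,m,t)$, and the upper bound is in Theorem \ref{th:upper}.\qed

\end{document}
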